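# A SECOND-MOMENT PROOF OF COMPLETE CONSISTENCY FOR THE WAVELET REGRESSION ESTIMATOR UNDER NEGATIVELY SUPERADDITIVE DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ding and Jiang on the wavelet estimator in fixed design regression. The errors are centered, rowwise negatively superadditive dependent and stochastically dominated by a variable $X$. Under the usual conditions on the regression function, scaling function and design, the estimator is completely consistent at interior points if $\mathrm E|X|^{5/2}<\infty$ and the resolution satisfies $m\to\infty$, $2^m=O(n^{1/3})$. The proof telescopes one Taylor inequality. It does not truncate the errors, and it uses neither Rosenthal's inequality nor an exponential bound. The same argument applies when $\mathrm E|X|^{1+1/p}<\infty$ and $2^m=O(n^{1-p})$ with $0<p<1$. At the two endpoints, where consistency can fail, we find the exact limit.

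*Mathematics subject classification* (2020): 62G05, 62G08, 60F15.

*Keywords and phrases:* Negatively superadditive dependence, wavelet estimator, complete consistency, convex comparison.

## 1. Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,\ n\ge 1, \tag{1.1}$$

with deterministic points $0\le t_{n1}\le\cdots\le t_{nn}\le1$ and random errors $\varepsilon_{ni}$. A real scaling function $\phi$ and an integer $m=m(n)\ge0$ determine the kernel

$$E_m(t,s)=2^mE_0(2^mt,2^ms),\qquad E_0(x,y)=\sum_{j\in\mathbb Z}\phi(x-j)\phi(y-j).$$

Put $s_{n0}=0$, $s_{nn}=1$ and $s_{ni}=(t_{ni}+t_{n(i+1)})/2$ for $0<i<n$, so that the cell $A_{ni}=[s_{n(i-1)},s_{ni}]$ contains $t_{ni}$. The wavelet estimator of $g$ is

$$g_n(t)=\sum_{i=1}^n w_{ni}(t)Y_{ni},\qquad w_{ni}(t)=\int_{A_{ni}}E_m(t,s)\,ds. \tag{1.2}$$

Antoniadis et al. (1994) studied (1.2) for independent errors. Its consistency has since been treated by Ding and Chen (2019) for widely orthant dependent errors, by Wang et al. (2021) for extended negatively dependent errors, and by He and Chen (2021) for $m$-extended negatively dependent errors. We work with the following kind of dependence.

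**DEFINITION 1.1.** (Kemperman 1977) A function $\psi:\mathbb R^n\to\mathbb R$ is *superadditive* if $\psi(\mathbf x)+\psi(\mathbf y)\le\psi(\mathbf x\wedge\mathbf y)+\psi(\mathbf x\vee\mathbf y)$ for all $\mathbf x,\mathbf y$, the minimum and maximum being taken in each coordinate.

**DEFINITION 1.2.** (Hu 2000) Given a random vector $\mathbf X$, let $\mathbf X^*$ have independent coordinates and the same one-dimensional marginals. Then $\mathbf X$ is *negatively superadditive dependent* (NSD) if $\mathrm E\psi(\mathbf X)\le\mathrm E\psi(\mathbf X^*)$ for every superadditive $\psi$ for which both sides exist.

**DEFINITION 1.3.** (Hsu and Robbins 1947) Random variables $T_n$ converge *completely* to a constant $a$ if $\sum_n\mathrm P(|T_n-a|\ge\eta)<\infty$ for every $\eta>0$.

Negatively associated vectors are NSD, as Christofides and Vaggelatou (2004) showed. Wang et al. (2014) and Shen et al. (2015) developed limit theorems for NSD variables and applied them to model (1.1). Ding and Jiang (2023) obtained complete consistency of (1.2) for NSD errors under a moment condition of order $5/2$. They truncate the weighted errors, control the resulting means, apply Rosenthal's inequality, group the weights by size and rearrange triple series. Their second theorem has a separate proof, based on Bernstein's inequality.

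The underlying result on weighted sums goes back to Pruitt (1966) and Rohatgi (1971) in the independent case. Under negative dependence there are two standard approaches to results of this kind. One combines truncation with a Rosenthal inequality; Lita da Silva (2019a) gives a general version. The other combines truncation with exponential moments, following Fuk and Nagaev (1971); Lita da Silva (2019b) uses it to shorten proofs for extended negatively dependent arrays.

We use instead the inequality

$$\mathrm P\Big(\Big|\sum_i Z_i\Big|\ge3\Big)\le\Big(\sum_i\mathrm EZ_i^2\Big)^2+\sum_i\mathrm EZ_i^2I(|Z_i|>1) \tag{1.3}$$

for centered NSD variables. It follows in a few lines from Definition 1.2 and Taylor's formula for $(|x|-2)_+^2$. Under the hypotheses of Ding and Jiang's main theorem, the first term on the right is $O(n^{-4/3})$, and the sum of the second over $n$ is at most $C\,\mathrm E|X|^{5/2}$. This settles the random part of the estimator.

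The ingredients are classical. Convex comparison with independent summands is due to Hu (2000) for NSD variables and to Shao (2000) for negatively associated ones. Expanding a test function one summand at a time is the device of Lindeberg (1922). Test functions such as $(x-r)_+^2$ appear in Pinelis (1998) and Bentkus (2004). Gaining a power by raising the threshold is the principle of the inequality of Hoffmann-Jørgensen (1974), which has been applied to complete convergence, for example by Pruss (1998). Our contribution is the direct proof obtained by combining these ideas.

Section 2 states the results, Section 3 proves two lemmas, and Section 4 deduces the theorems from them. We write $c(g)$ for the set of points of $[0,1]$ at which $g$ is continuous, $I(\cdot)$ for an indicator, and $x_+=\max(x,0)$. Positive constants $C,c$ may change from line to line but do not depend on $n$ or $i$.

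## 2. Assumptions and main results

We make four assumptions.

**(H1)** The function $g$ is bounded on $[0,1]$.

**(H2)** The function $\phi$ is continuous, its integer translates are orthonormal, $\int_{\mathbb R}\phi=1$, and $|\phi(x)|\le C(1+|x|)^{-4}$.

**(H3)** $\max_i(s_{ni}-s_{n(i-1)})=O(n^{-1})$, and $m\to\infty$ as $n\to\infty$.

**(H4)** Each row $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ is NSD with zero means. The errors are stochastically dominated by a random variable $X$, that is, $\mathrm P(|\varepsilon_{ni}|>x)\le C\,\mathrm P(|X|>x)$ for all $n$, $i$ and $x\ge0$.

**REMARK 2.1.** The hypotheses of Ding and Jiang (2023) imply (H1)–(H4). Their $g$ is Lipschitz, their scaling function is continuous and rapidly decreasing with $\widehat\phi(0)=1$, and they assume (H3) and (H4). Their Sobolev and Lipschitz conditions are not otherwise needed.

To cover the endpoints as well, set

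$$\kappa(t)=1\quad(0<t<1),\qquad \kappa(0)=\int_0^\infty E_0(0,u)\,du,\qquad \kappa(1)=\int_{-\infty}^0E_0(0,u)\,du.$$

**THEOREM 2.1.** *Assume* (H1)–(H4), $\mathrm E|X|^{5/2}<\infty$ *and* $2^m=O(n^{1/3})$. *Then, for every* $t\in c(g)$,

$$g_n(t)\to\kappa(t)g(t)\quad\text{completely}. \tag{2.1}$$

*In particular,* $g_n(t)\to g(t)$ *completely at every continuity point* $t\in(0,1)$.

**THEOREM 2.2.** *Assume* (H1)–(H4). *Suppose that* $\mathrm E|X|^{1+1/p}<\infty$ *and* $2^m=O(n^{1-p})$ *for some* $0<p<1$. *Then* (2.1) *holds for every* $t\in c(g)$, *and the convergence also holds almost surely.*

**REMARK 2.2.** Theorem 2.1 is the main theorem of Ding and Jiang (2023), with a necessary correction at the endpoints. They state the limit as $g(t)$ for all $t\in c(g)$, which is false in general if $0$ and $1$ are included. Indeed, (3.4) below gives $\kappa(0)+\kappa(1)=1$. So for $g\equiv1$ on $[0,1]$, zero errors and any admissible $\phi$, the sum $g_n(0)+g_n(1)$ tends to $1$ rather than $2$. Since (2.1) identifies the limit at every $t\in c(g)$, it yields their conclusion in every case in which that conclusion is true.

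**REMARK 2.3.** With the same endpoint correction, Theorem 2.2 contains their second theorem, which requires $\mathrm E|X|^{1+2/p}<\infty$ and $2^m=O(n^{1-p}\log^{-\delta}n)$ for some $\delta>1$. The exponent $1+1/p$ is the classical one of Pruitt (1966), and we claim no novelty for it.

**REMARK 2.4.** The shortest earlier route known to us goes through a Fuk–Nagaev inequality. Written out, it truncates the summands, checks that their dependence is preserved, bounds an exponential moment, chooses the exponential parameter and combines the two tails. Here the pointwise inequality (3.2) replaces those steps. The exponential method does have the advantage of working under weaker, orthant-type dependence, which we do not treat.

## 3. Some lemmas

Theorem 2.1 needs only the case $k=1$ of the first lemma, which is (1.3).

**LEMMA 3.1.** *Let* $(X_1,\dots,X_n)$ *be NSD with zero means and finite variances, and let* $Z_i=a_iX_i$ *with constants* $a_i\ge0$. *Put*

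$$S_j=\sum_{i=1}^jZ_i,\qquad B=\sum_{i=1}^n\mathrm EZ_i^2,\qquad L=\sum_{i=1}^n\mathrm EZ_i^2I(|Z_i|>1).$$

*Then, for every integer* $k\ge1$,

$$\mathrm P(|S_n|\ge2k+1)\le\mathrm E(|S_n|-2k)_+^2\le B^{k+1}+(1+B+\cdots+B^{k-1})L. \tag{3.1}$$

*Proof.* The first inequality is Markov's. For the second, let $f_k(x)=(|x|-2k)_+^2$ for $k\ge0$, and let $\ell(\mathbf x)=\sum_i a_ix_i$. The numbers $\ell(\mathbf x),\ell(\mathbf y)$ lie between $\ell(\mathbf x\wedge\mathbf y)$ and $\ell(\mathbf x\vee\mathbf y)$, and the two pairs have the same sum. As $f_k$ is convex, $f_k\circ\ell$ is superadditive. By Definition 1.2 we may therefore take the $Z_i$ to be independent, which changes neither $B$ nor $L$.

For $k\ge1$ and all real $x,z$,

$$f_k(x+z)-f_k(x)-zf_k'(x)\le z^2f_{k-1}(x)+z^2I(|z|>1). \tag{3.2}$$

Indeed, $f_k'$ is $2$-Lipschitz, so the left side is at most $z^2$. This proves (3.2) when $|z|>1$, and also when $|x|>2k-1$, since then $f_{k-1}(x)>1$. In the remaining case $x$ and $x+z$ both lie in $[-2k,2k]$, and the left side is zero.

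Put $x=S_{i-1}$ and $z=Z_i$ in (3.2), with $S_0=0$, and take expectations. The linear term vanishes by independence, so

$$\mathrm Ef_k(S_i)-\mathrm Ef_k(S_{i-1})\le\mathrm EZ_i^2\cdot\mathrm Ef_{k-1}(S_{i-1})+\mathrm EZ_i^2I(|Z_i|>1).$$

Summing over $i\le j$ shows that $F_k=\max_{0\le j\le n}\mathrm Ef_k(S_j)$ satisfies $F_k\le BF_{k-1}+L$. Since $F_0=B$, (3.1) follows. □

The second lemma is deterministic. The kernel facts behind it are standard (see Antoniadis et al. 1994 and Walter 1994), and we include their proofs.

**LEMMA 3.2.** *Assume* (H1)–(H3) *and let* $t\in c(g)$. *Then*

(i) $\max_i|w_{ni}(t)|\le C2^m/n$ *and* $\sum_i|w_{ni}(t)|\le C$;

(ii) $\sum_iw_{ni}(t)g(t_{ni})\to\kappa(t)g(t)$.

*Proof.* From (H2) and $1+|x-y|\le(1+|x-j|)(1+|y-j|)$ we get

$$|E_0(x,y)|\le\frac{C}{(1+|x-y|)^2}\sum_{j\in\mathbb Z}\frac1{(1+|x-j|)^2}\le\frac{C}{(1+|x-y|)^2}. \tag{3.3}$$

Hence $|E_m(t,s)|\le C2^m$ and $\int_{\mathbb R}|E_m(t,s)|\,ds\le C$. With (H3), this gives (i).

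The function $\Phi(x)=\sum_j\phi(x-j)$ is continuous and $1$-periodic. It satisfies $\int_0^1\Phi=\int_{\mathbb R}\phi=1$ and, by orthonormality, $\int_0^1\Phi^2=\int_{\mathbb R}\phi\,\Phi=1$. Thus $\int_0^1(\Phi-1)^2=0$, and

$$\int_{\mathbb R}E_0(x,y)\,dy=\Phi(x)=1\quad\text{for all }x. \tag{3.4}$$

Let $U$ be $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$ according as $0<t<1$, $t=0$ or $t=1$. Then

$$\int_UE_0(2^mt,2^mt+u)\,du=\kappa(t).$$

In the interior this is (3.4), and at the endpoints it follows from $E_0(x+1,y+1)=E_0(x,y)$.

Let $h_n$ equal $g(t_{ni})$ on $(s_{n(i-1)},s_{ni}]$ and $0$ outside $(0,1]$. The sum in (ii) is $\int_{\mathbb R}E_m(t,s)h_n(s)\,ds$. Substituting $s=t+2^{-m}u$ and using (3.3), we obtain

$$\Big|\sum_iw_{ni}(t)g(t_{ni})-\kappa(t)g(t)\Big|\le C\int_U\frac{|h_n(t+2^{-m}u)-g(t)|}{(1+|u|)^2}\,du.$$

For fixed $u\in U$ and large $n$, the number $h_n(t+2^{-m}u)$ is the value of $g$ at a point within $2^{-m}|u|+C/n$ of $t$. It therefore tends to $g(t)$. Since $g$ is bounded, dominated convergence gives (ii). □

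## 4. Proofs of the main results

*Proof of Theorems 2.1 and 2.2.* Theorem 2.1 is the case $p=2/3$ of Theorem 2.2. Choose an integer $k\ge1$ with $(k+1)p>1$; for Theorem 2.1 take $k=1$. Fix $t\in c(g)$.

By Lemma 3.2(ii), it suffices to show that $\sum_iw_{ni}(t)\varepsilon_{ni}\to0$ completely. Since $w=w_+-(-w)_+$, it is enough to prove this for $\sum_ia_{ni}\varepsilon_{ni}$, where $(a_{ni})$ is either of the arrays $(w_{ni}(t))_+$ and $(-w_{ni}(t))_+$. Lemma 3.2(i) and $2^m=O(n^{1-p})$ give

$$0\le a_{ni}\le Cn^{-p},\qquad\sum_ia_{ni}^2\le Cn^{-p}. \tag{4.1}$$

Also, (H4) and the identity $\mathrm EY^2I(|Y|>b)=\int_0^\infty2x\,\mathrm P(|Y|>\max(x,b))\,dx$ give

$$\mathrm E\varepsilon_{ni}^2I(|\varepsilon_{ni}|>b)\le C\,\mathrm EX^2I(|X|>b),\qquad b\ge0. \tag{4.2}$$

The right side is finite because $1+1/p>2$.

Fix $\eta>0$ and apply Lemma 3.1 to $Z_i=(2k+1)a_{ni}\varepsilon_{ni}/\eta$. By (4.1) and (4.2), with constants that may depend on $\eta$,

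$$B\le Cn^{-p},\qquad L\le Cn^{-p}\,\mathrm EX^2I(|X|>cn^p).$$

In particular, $B$ is bounded in $n$, so (3.1) yields

$$\mathrm P\Big(\Big|\sum_{i=1}^na_{ni}\varepsilon_{ni}\Big|\ge\eta\Big)\le Cn^{-(k+1)p}+Cn^{-p}\,\mathrm EX^2I(|X|>cn^p).$$

The first term is summable by the choice of $k$. For the second, the bound $\sum_{1\le n<y}n^{-p}\le y^{1-p}/(1-p)$ gives

$$\sum_{n=1}^\infty n^{-p}\,\mathrm EX^2I(|X|>cn^p)=\mathrm E\Big[X^2\sum_{1\le n<(|X|/c)^{1/p}}n^{-p}\Big]\le C\,\mathrm E|X|^{1+1/p}<\infty.$$

This proves (2.1). Almost sure convergence follows from the Borel–Cantelli lemma. □
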